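# A Short Proof of Finite Convergence for the Modified Multi-Valued Neuron with Bounded Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu and Liang stated that two error-correction rules for the modified multi-valued neuron (MVN) converge in finitely many steps on finite k-separable data. We give a short proof for both rules at once, with no margin constant and no trigonometric estimate. The real learning rates are assumed to be bounded below by a positive number, and the steps to be bounded above. For the second rule, which divides by the modulus of the weighted sum, the upper bound is used implicitly in the original proof. We show that it cannot be omitted: that rule can run forever on two separable samples with a constant learning rate.**

*Keywords*—Complex-valued neural networks, Multi-valued neuron, Perceptron, Finite convergence

## I. Introduction

The discrete MVN [2] is a classifier with complex weights whose outputs are the $k$-th roots of unity. Fix $k\ge2$ and put $\varepsilon=e^{2\pi i/k}$. An input is a vector $X=(1,x_1,\dots,x_n)$ with $|x_j|=1$. A weighting vector $W\in\mathbb C^{n+1}$ produces the weighted sum $z=W\cdot X=w_0+w_1x_1+\dots+w_nx_n$. The traditional activation function is

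$$P(z)=\varepsilon^j\quad\text{if}\quad \frac{2\pi j}{k}\le\arg z<\frac{2\pi(j+1)}{k}.\tag{1}$$

The modified MVN [1], [4] uses instead

$$Q(z)=\varepsilon^j\quad\text{if}\quad \frac{\pi(2j-1)}{k}\le\arg z<\frac{\pi(2j+1)}{k}.\tag{2}$$

Arguments are taken modulo $2\pi$, and $Q(0)=1$. Thus $Q(z)$ is a $k$-th root of unity nearest to $z$.

Learning starts from an arbitrary $W_1$, and the index $r$ counts corrections. At the $r$-th correction, a sample $X_r$ has weighted sum $z_r=W_r\cdot X_r$, and its actual output $\varepsilon^{s_r}=Q(z_r)$ differs from its desired output $\varepsilon^{q_r}$. With the error $\delta_r=\varepsilon^{q_r}-\varepsilon^{s_r}$ and a real learning rate $C_r$, the two rules [2], [3] are

$$W_{r+1}=W_r+\frac{C_r}{n+1}\,\delta_r\overline{X_r},\tag{3}$$

$$W_{r+1}=W_r+\frac{C_r}{(n+1)|z_r|}\,\delta_r\overline{X_r}.\tag{4}$$

Rule (4) presupposes $z_r\ne0$. We define the *effective rate* $h_r$ to be $C_r$ for rule (3) and $C_r/|z_r|$ for rule (4). A run *converges* if it contains only finitely many corrections. If the samples are presented cyclically, such a run ends with all of them classified correctly.

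*Definition 1.1 ([1], [2]):* Finite learning subsets $A_0,\dots,A_{k-1}$ are $k$-separable if there are a permutation $(\alpha_0,\dots,\alpha_{k-1})$ of $(0,\dots,k-1)$ and a vector $W_{opt}$ such that $W_{opt}\cdot X\ne0$ and $P(W_{opt}\cdot X)=\varepsilon^{\alpha_j}$ for all $X\in A_j$ and all $j$. The desired output on $A_j$ is $\varepsilon^{\alpha_j}$.

Xu and Liang [1, Theorem 4.1] state that the modified MVN converges under both rules on $k$-separable subsets. Their proof uses $\inf C_r>0$ and $\sup h_r<\infty$, although the statement does not list these conditions. Section IV proves the theorem under the same conditions and can be read on its own. Section II shows that, for rule (4), the statement is false without the second condition. Section III compares our proof with earlier ones.

## II. Example of the Modified MVN Learning

Take $k=n=2$, with $A_0=\{(1,1,1)\}$ and $A_1=\{(1,1,-1)\}$, and desired outputs $1$ and $-1$. The vector $W_{opt}=(0,0,i)$ shows that these subsets are 2-separable.

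*Theorem 2.1:* For these subsets and any constant learning rate $C>0$, there is a real initial weight from which rule (4) makes infinitely many corrections, all with $z_r\neq0$.

*Proof:* We first construct numbers $t_r\in(0,\frac12]$, with $t_0=\frac12$, such that

$$\frac1{3t_r}=\frac1{t_{r-1}}-t_{r-1}+t_{r+1}\qquad(r\ge1).\tag{5}$$

On $[0,\frac12]^2$, the function $F(a,b)=a/[3(1-a^2+ab)]$ satisfies

$$0\le F\le\frac29,\qquad |\partial_aF|+|\partial_bF|=\frac{1+2a^2}{3(1-a^2+ab)^2}\le\frac89 .$$

Hence $(t_r)_{r\ge1}\mapsto(F(t_{r-1},t_{r+1}))_{r\ge1}$ is a contraction of the complete space $[0,\frac12]^{\mathbb N}$ with the supremum metric. Its fixed point is positive by induction, because $F(a,b)>0$ when $a>0$. Taking reciprocals in $t_r=F(t_{r-1},t_{r+1})$ gives (5).

Let $Y_r=(1,1,1)$ for odd $r$ and $Y_r=(-1,-1,1)$ for even $r$. These are the two samples multiplied by their desired outputs, and

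$$Y_r\cdot Y_r=3,\qquad Y_r\cdot Y_{r+1}=-1.$$

Write $W_r=\sqrt{2C}\,U_r$. For real $U$, the sample belonging to $Y$ is classified correctly if $U\cdot Y>0$ and incorrectly if $U\cdot Y<0$. In the latter case, rule (4) replaces $U$ by $U+Y/(3|U\cdot Y|)$.

Since $Y_1$ and $Y_2$ are linearly independent, we can choose a real $U_1$ so that

$$U_r\cdot Y_r=-t_r<0,\qquad U_r\cdot Y_{r+1}=\frac1{t_{r-1}}-t_{r-1}>0\tag{6}$$

holds for $r=1$. If (6) holds for some $r$, then exactly one sample is misclassified, and its correction gives $U_{r+1}=U_r+Y_r/(3t_r)$. By (5) and $Y_{r+2}=Y_r$,

$$U_{r+1}\cdot Y_{r+1}=\frac1{t_{r-1}}-t_{r-1}-\frac1{3t_r}=-t_{r+1},\qquad U_{r+1}\cdot Y_{r+2}=\frac1{t_r}-t_r .$$

So (6) holds for every $r$, and a misclassified sample always remains. ■

*Remark 2.1:* Here $t_r\le\frac49t_{r-1}$, so $z_r\to0$ and $h_r\to\infty$. The same sequence of weights is a run of rule (3) with the unbounded learning rates $C/|z_r|$. The upper bound on $h_r$ therefore cannot be dropped for either rule.

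## III. Comment

The proof in [1] follows Novikoff's scheme [5]. It bounds $\|W_r\|$ from below and from above, using a calculation with arguments of complex numbers for each bound, and then solves a quadratic inequality in $r$. For rule (4), it substitutes $C_r/|z_r|$ for $C_r$. The constant in [1, (57)] then requires $\sup h_r<\infty$. The estimate [1, (60)] also requires $\sup\|W_r\|<\infty$, which is not established there. We assume the first bound and derive the second.

The shortest alternative we know combines two classical ideas. Kesler's construction [9] turns a multiclass problem into a system of linear inequalities. Ridgway's argument [6], presented in [7] and recently generalized by Bauschke and Tung [8], then tracks the squared distance to a scaled solution. On this route one forms the system, introduces its margin and a bound on its normals, and scales the solution to meet a step-size condition. These constants are then carried through the one-step estimate.

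We keep Ridgway's squared distance but need neither the reduction nor the margin calculation. The nearest-point property of $Q$ gives one inequality valid for every solution. Substituting a fixed solution *minus the current correction* turns it directly into the required decrease.

The monotonicity of nearest-point maps is standard, and testing an inequality at a displaced point in a ball of solutions is familiar from finitely convergent projection methods [10], [11]. Perceptrons with sector-valued outputs were also studied by Georgiou [12], whose paper we have not been able to consult.

## IV. Convergence of the Modified MVN

*Theorem 4.1:* Let the finite learning subsets $A_0,\dots,A_{k-1}$ be $k$-separable, with $k\ge2$. For any initial weight and any order of the samples, a run of the modified MVN under rule (3) or (4) converges, provided that $\inf C_r>0$ and $\sup h_r<\infty$.

*Proof:* Suppose the run is infinite. Its corrections

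$$\Delta_r=W_{r+1}-W_r=\frac{h_r}{n+1}\,\delta_r\overline{X_r}$$

are bounded. Call $W$ a *solution* if $Q(W\cdot X)$ is the desired output for every sample $X$.

The sums $W_{opt}\cdot X$ are nonzero and finite in number. Rotating $W_{opt}$ clockwise by slightly less than $\pi/k$ therefore moves each of them from its sector in (1) into the interior of the corresponding sector in (2). So the set of solutions contains a ball and, by scaling, balls of every radius. Hence we can fix $V$ such that $V-\Delta_r$ is a solution for every $r$.

Being a nearest root of unity, $Q(z)$ maximizes $\operatorname{Re}(z\overline\omega)$ over the $k$-th roots of unity $\omega$. For every solution $W$, this gives

$$\operatorname{Re}\big[(W\cdot X_r)\overline{\delta_r}\big]\ \ge\ 0\ \ge\ \operatorname{Re}\big[(W_r\cdot X_r)\overline{\delta_r}\big].$$

In terms of the Euclidean inner product $\langle A,B\rangle=\operatorname{Re}(A\cdot\overline B)$, it follows that

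$$\langle W-W_r,\Delta_r\rangle\ge0.\tag{7}$$

Take $W=V-\Delta_r$. Then $\langle V-W_{r+1},\Delta_r\rangle\ge0$, and since $V-W_r=(V-W_{r+1})+\Delta_r$,

$$\|V-W_r\|^2\ \ge\ \|V-W_{r+1}\|^2+\|\Delta_r\|^2.\tag{8}$$

Thus $W_r$ is bounded and $\Delta_r\to0$. As $|\delta_r|\ge|1-\varepsilon|$, this forces $h_r\to0$. But $z_r$ is bounded because $W_r$ is, so both $C_r$ and $C_r/|z_r|$ are bounded away from zero. This is a contradiction. ■

*Remark 4.1:* A finite run has only finitely many values $h_r$. So, for separable data and $\inf C_r>0$, the condition $\sup h_r<\infty$ is necessary as well as sufficient. In particular, suppose $0<C_{min}\le C_r\le C_{max}<\infty$. Then rule (3) always converges, and a run of rule (4) converges if and only if $\inf|z_r|>0$. If $|z_r|$ in (4) is replaced by $\max(|z_r|,\tau)$ for a fixed $\tau>0$, the same proof shows that every run converges.

*Remark 4.2:* Inequality (7) also recovers the iteration bound of [1]. Suppose the solutions contain the open ball of radius $\rho$ about a unit vector $U$, and $0<\ell\le\|\Delta_r\|\le L$ for all $r$. Put $R=L+\rho\|W_1\|$ and $V=(R/\rho)U$. By continuity, (7) holds at $W=V-R\Delta_r/\|\Delta_r\|$, so

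$$\|V-W_r\|^2-\|V-W_{r+1}\|^2\ \ge\ 2R\|\Delta_r\|-\|\Delta_r\|^2\ \ge\ (2R-L)\ell .$$

Since $\|V-W_1\|\le(2R-L)/\rho$, the number of corrections is at most

$$\frac{2\|W_1\|}{\ell\rho}+\frac{L}{\ell\rho^2}.\tag{9}$$

For rule (3), let $\theta$ be the angular gap in [1, (32)], and take $U$ in the direction of the rotated vector in [1, (33)]. Then we may use

$$\ell=\frac{2C_{min}\sin(\pi/k)}{\sqrt{n+1}},\qquad L=\frac{2C_{max}}{\sqrt{n+1}},\qquad \rho=\frac{\min_X|W_{opt}\cdot X|\,\sin(\theta/2)}{\sqrt{n+1}\,\|W_{opt}\|}.$$

With its constants estimated as in [1, (42), (57)], the bound [1, (59)] is (9) with the second term multiplied by $L/\ell\ge1$.

## V. Conclusions

On finite $k$-separable data, with learning rates bounded below by a positive number and bounded effective rates, both rules for the modified MVN converge because of the single inequality (8). Its proof needs only that $Q$ selects a nearest root of unity and that the solutions contain arbitrarily large balls. The bound on the effective rates is necessary, and for rule (4) it can fail even with a constant learning rate.
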